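# The Limit of Weighted-Chebyshev Exploration under Objective-Specific Discounting: An Exact Approximation Exponent for Stationary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOCHA algorithm for multi-objective reinforcement learning (MORL) gives each objective its own discount factor and steers one stationary policy by a weighted-Chebyshev (WC) regret. Its guarantee is Pareto stationarity. We determine how far this can be strengthened to a guarantee on the WC regret itself, for finite models with small optimal regret. Fix discount factors that are not all equal and a positive weight vector. If some policy has WC regret at most $\epsilon$, then a stationary policy with WC regret $O(\epsilon^{1/N})$ can be computed from the model in polynomial time. Here $N>1$ is an explicit function of the discount factors. The bound is tight up to a constant factor: there are models in which no stationary policy does better, and doing better is NP-hard even when a stationary policy attains $\epsilon$. For two objectives whose horizons have ratio $\kappa$, the exponent is $(1+1/\kappa)/2$. For two objectives we also show that controllers with bounded memory can approach the exponent $(1+1/\sqrt\kappa)/2$ and cannot exceed it.

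## I. Introduction

The objectives of a decision maker often have different time scales. A recommender system may count clicks over minutes and retention over months. A battery controller may count revenue over a day and wear over years. In each case one policy has to serve all the objectives.

MORL models this by giving objective $i\in[M]$ its own discount factor $\gamma_i$. In this setting, Hairi et al. [1] proposed the actor-critic method MOCHA. It explores trade-offs by choosing a weight vector $\mathbf p$ and guiding a stationary policy $\pi$ with the WC regret
$$\mathsf{WC}_{\mathbf p}(\pi)=\max_{i\in[M]}\,p_i\big(J^{i,*}-J^i(\pi)\big),$$
where $J^{i,*}$ is the best value of objective $i$ alone, or an upper bound on it. The motivation is that exact minimizers of the WC regret trace out the weak Pareto front. The guarantee stated in [1], however, concerns Pareto stationarity and does not bound the WC regret.

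We ask what bound on the WC regret any such method could have. With a common discount factor, linear programming finds a stationary policy of minimum WC regret. With different discount factors, we show that the best worst-case guarantee for a finite model is a power law. Fix the discount factors and a positive $\mathbf p$, and suppose some policy has WC regret at most a small $\epsilon$. Our results involve a number $N\in(1,M]$, which we call the *effective number of horizons*.

(i) Every stationary policy may have WC regret $\Omega(\epsilon^{1/N})$. Even if a stationary policy attains $\epsilon$, finding one below $c\,\epsilon^{1/N}$ is NP-hard, for a constant $c>0$ (Theorem 3).

(ii) Given the model, a stationary policy with WC regret $O(\epsilon^{1/N})$ can be found in polynomial time. The constant does not depend on the numbers of states and actions (Theorem 4).

(iii) For two objectives, allowing any bounded amount of memory raises the supremum of attainable exponents from $(1+1/\kappa)/2$ to $(1+1/\sqrt\kappa)/2$, which is still below one (Theorem 6).

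**Main Challenges:** The usual way to make a policy stationary is to match its discounted occupancy measure. That preserves values for only one discount factor. The upper bound needs a single ranking of the states that yields a Lyapunov function for every discount factor at once. The lower bound needs conflicts between pairs of horizons to accumulate along a trajectory. We show that the same recursion governs both constructions.

## II. Related Work

This section describes the closest results and the ideas we borrow.

MOCHA [1] extends the actor-critic method of [2], and both are analyzed in terms of Pareto stationarity. For a common discount factor, stationary policies attain every achievable value vector [3]. For several discount factors, Feinberg and Shwartz [4], [5] showed that stationary policies need not be near-optimal, and that optimal policies can be taken to be eventually stationary. Pitis [6] gave an axiomatic account of this non-Markovian behavior.

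Feinberg [7] proved that optimizing over stationary policies is NP-hard in constrained problems with several discount factors. Bahmani et al. [8] proved NP-hardness of the threshold problem for a sum of two differently discounted objectives. These results concern exact optimization. To our knowledge, no matching approximation bounds were known.

Our hardness proof uses the device of [8] in which variables and clauses reach literal states along paths of different lengths, together with Feige's gap version of 3-SAT [9]. The $\epsilon$ versus $\epsilon^{\alpha}$ form of our statements follows work on almost-satisfiable constraint problems [10]. Extracting a memoryless strategy from a ranking of states is familiar from infinite games [11]. For bounded memory, we use Wang's potential argument for deterministic approximate counting [12] and Blackwell's approachability argument [13]. We prove both in the forms needed.

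## III. MORL Problem Formulation

This section fixes the model and the performance measure.

**1) Multi-Objective Markov Decision Process (MOMDP):** A MOMDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P$, an initial distribution $\nu$, rewards $r^i(s,a)\in[0,1]$, and discount factors $0<\gamma_1\le\dots\le\gamma_M<1$. The *horizons* and the *horizon ratio* are
$$H_i=1/\ln(1/\gamma_i),\qquad \kappa=H_M/H_1 .$$

A *policy* may be randomized and history dependent. It is *stationary* if its action distribution depends only on the current state. A *$k$-state controller* also has a memory with $k$ possible values. Its action distribution depends on the memory and the state, and it updates the memory, possibly at random, from the old memory and the observed transition. In statements about running time, all data are rational.

**2) Learning Objective:** Let
$$J^i(\pi)=(1-\gamma_i)\,\mathbb E^\pi\sum_{t\ge0}\gamma_i^t\,r^i(s_t,a_t),\qquad J^{i,*}=\max_\pi J^i(\pi).$$
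This differs from [1] by a positive factor for each objective, which can be absorbed into the weights.

**Definition 1 (WC Regret).** The regret of objective $i$ is $R_i(\pi)=J^{i,*}-J^i(\pi)$. For $\mathbf p$ in the probability simplex, $\mathsf{WC}_{\mathbf p}(\pi)=\max_i p_iR_i(\pi)$. We write $p_{\min}=\min_ip_i$.

The formulation in [1] allows any upper bound in place of $J^{i,*}$. Theorem 4 then holds with an extra additive $\epsilon$, and the lower bounds also hold with the trivial upper bound $1$.

## IV. FROST: Algorithm Design and Theoretical Results

Section IV-A defines the exponent. Section IV-B gives an algorithm that attains it, which we call FROzen-STep (FROST). Section IV-C states the lower and upper bounds. All proofs are in the Appendix.

### A. Preliminaries for the FROST Algorithm

**1) The Effective Number of Horizons:**

**Definition 2.** Set $N_M=1$ and, for $i<M$,
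$$N_i=\max_{j>i}\ \frac{H_j}{H_i+H_j}\,(1+N_j).\tag{1}$$
The effective number of horizons is $N=N_1$.

**Lemma 1.** We have $N_1\ge\dots\ge N_M=1$ and $H_1N_1\le\dots\le H_MN_M$. Moreover,
$$1+N_j\le(1+H_i/H_j)\,N_i\qquad\text{for all }i,j\in[M].\tag{2}$$

**Lemma 2.**

(a) $2\kappa/(1+\kappa)\le N\le M$, and $N\to M$ when all ratios $H_{i+1}/H_i$ tend to infinity.

(b) $N=2\kappa/(1+\kappa)$ if $M=2$ or $\kappa\le3$. For every $\kappa>3$, some three horizons with ratio $\kappa$ have a larger $N$.

(c) As $\kappa\to\infty$, the supremum of $N$ over all finite sets of horizons with ratio $\kappa$ is $(1+o(1))\ln\kappa/\ln\ln\kappa$.

**2) Regret as a Cost:** Let $V_i^*$ and $Q_i^*$ be the optimal value functions of objective $i$, normalized like $J^i$. Define
$$c_i(s,a)=p_i\big(V_i^*(s)-Q_i^*(s,a)\big)\ge0 .$$
By telescoping, every policy started at $s$ satisfies
$$C_i^\pi(s):=\mathbb E^\pi_s\sum_{t\ge0}\gamma_i^tc_i(s_t,a_t)=p_i\big(V_i^*(s)-V_i^\pi(s)\big)\in[0,1].\tag{3}$$
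In particular, $p_iR_i(\pi)=\mathbb E_{s\sim\nu}C_i^\pi(s)$.

### B. The FROST Algorithm Framework

The input is a MOMDP, a weight vector $\mathbf p$, and $\epsilon\in(0,1/M)$. Put $\eta=M\epsilon$, $K=\ln(1/\eta)/N$ and $B=\lceil KH_M\rceil$.

**Step 1) Time-Dependent Planning:** Set $F(s,B)=0$. For $t=B-1,\dots,0$, compute
$$F(s,t)=\min_a\Big\{\sum_i\gamma_i^tc_i(s,a)+\sum_{s'}P(s'|s,a)F(s',t+1)\Big\}.\tag{4}$$
Let $a^*(s,t)$ be a minimizer, with $a^*(s,B)$ arbitrary. Costs are nonnegative, so if some policy has WC regret at most $\epsilon$, then
$$\mathbb E_{s\sim\nu}F(s,0)\le\eta.\tag{5}$$

**Step 2) Freezing One Time Step at Each State:** For $u\ge0$, define
$$G(u)=\min_{j\in[M]}\Big\{K(N-N_j)+\frac u{H_j}\Big\},\qquad \Lambda(u)=\frac{\eta}{H_1}\int_0^ue^{G(v)}\,dv.\tag{6}$$
The function $\Lambda$ is an increasing bijection of $[0,\infty)$, and its inverse converts remaining cost into units of time. For each state $s$, choose $t(s)\in\{0,\dots,B\}$ to minimize
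$$t+\Lambda^{-1}\big(F(s,t)\big)\tag{7}$$
up to an additive tolerance $\xi=\epsilon H_1(1-\gamma_M)$. The output is the deterministic stationary policy $\sigma(s)=a^*(s,t(s))$.

### C. Theoretical Performance of FROST and Matching Lower Bounds

We begin with the limit that applies to every method with a stationary output.

**Theorem 3.** Fix discount factors with $\kappa>1$ and a weight vector with $p_{\min}>0$. There are $c,\epsilon_0>0$ such that the following hold for every fixed $\epsilon\in(0,\epsilon_0)$.

(a) There is a MOMDP with two actions and $O(\log(1/\epsilon))$ states in which some policy has WC regret at most $\epsilon$, while every stationary policy has WC regret at least $c\,\epsilon^{1/N}$.

(b) It is NP-hard to distinguish MOMDPs in which some deterministic stationary policy has WC regret at most $\epsilon$ from those in which every stationary policy has WC regret at least $c\,\epsilon^{1/N}$.

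In both parts, all transition probabilities can be taken positive.

Positive transitions make every induced chain irreducible and aperiodic, as [1] assumes. Part (a) applies to every parameterization of stationary policies, whatever the sample size or critic accuracy. Part (b) shows that comparing only with stationary policies does not remove the obstacle. Since $N>1$, minimizing the WC regret over stationary policies has no polynomial-time constant-factor approximation unless P = NP, however close two distinct discount factors are. Neither part contradicts a stationarity guarantee.

The next theorem shows that the exponent is exact.

**Theorem 4.** Consider any finite MOMDP, any weight vector, and $\epsilon\in(0,1/M)$. If some policy has WC regret at most $\epsilon$, then the output of FROST satisfies
$$\mathsf{WC}_{\mathbf p}(\sigma)\le(\kappa+2)\,(M\epsilon)^{1/N}.$$
The running time is polynomial in the input size, $H_M$ and $\log(1/\epsilon)$.

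The stationarity rate in [1] does not depend on $M$. By Lemma 2, the optimal WC exponent shares this property when $\kappa\le3$. For larger $\kappa$, adding objectives with intermediate horizons can lower it.

**Corollary 5.** Suppose some policy has WC regret at most $\epsilon<1/(2M)$, the rewards are known, and $P$ is available through a generative model. Then $\tilde O\big(|\mathcal S|^2|\mathcal A|(1-\gamma_M)^{-2}\epsilon^{-2}\big)$ samples suffice to find, with high probability, a stationary policy with WC regret at most $(\kappa+3)(2M\epsilon)^{1/N}$.

A natural response to Theorem 3 is to give the policy memory. If the memory may grow as $\epsilon\to0$, this works: following $a^*(s,t)$ with $B=\lceil H_M\ln(1/\epsilon)\rceil$ gives WC regret at most $(M+1)\epsilon$. Bounded memory recovers only part of the loss.

**Theorem 6.** Let $M=2$. Fix $\gamma_1<\gamma_2$, a weight vector with $p_{\min}>0$, and $\zeta>0$. Put
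$$\alpha=\tfrac12\big(1+1/\sqrt\kappa\big).$$

(a) For every $k$ and all sufficiently small $\epsilon$, there is a MOMDP in which some policy has WC regret at most $\epsilon$, while every $k$-state controller has WC regret at least $\epsilon^{\alpha+\zeta}$.

(b) There are $k=k(\kappa,\zeta)$ and $\epsilon_0>0$ with the following property. If $\epsilon<\epsilon_0$ and a MOMDP has a policy with WC regret at most $\epsilon$, then it has a deterministic $k$-state controller with WC regret at most $\epsilon^{\alpha-\zeta}$.

## V. Examples

This section illustrates the bounds.

**1) A Two-Objective Instance:** We ignore constant factors. A decision state is reached either immediately, with small probability $q$, or after a delay of $H_1\ln(1/\epsilon)$ steps. There the action *stop* ends all reward for objective 1. The action *pass* ends all reward for objective 2 with probability $\epsilon/q$.

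Passing on early arrivals and stopping on late ones gives both objectives regret $\epsilon$. A stationary policy must treat the two arrivals alike. Stopping gives objective 1 regret $q$, and passing gives objective 2 regret $\epsilon^{1+1/\kappa}/q$. These are equal at $q=\epsilon^{(1+1/\kappa)/2}$. Theorem 3 places such instances in series.

**2) Values of the Exponents:** Table I evaluates the formulas for common discount factors.

*Table I. Optimal exponents.*

| Discount factors | $N$ | Stationary, $1/N$ | Bounded memory, $\alpha$ |
|---|---|---|---|
| 0.98, 0.99 | 1.336 | 0.749 | 0.853 |
| 0.9, 0.99 | 1.826 | 0.548 | 0.654 |
| 0.9, 0.99, 0.999 | 2.573 | 0.389 | not determined |
| 0.9, 0.99, 0.999, 0.9999 | 3.253 | 0.307 | not determined |

## VI. Conclusion

For fixed unequal discount factors and positive weights, the worst-case WC regret of the best stationary policy is $\Theta(\epsilon^{1/N})$ when the optimum is a small $\epsilon$. Unless P = NP, the same bound is the limit of efficient optimization within the stationary class. For two objectives, bounded memory replaces $\kappa$ by $\sqrt\kappa$ in the limiting exponent. The bounded-memory exponent for three or more horizons remains open.

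## Appendix

We use one standard fact twice. Suppose two kernels differ by at most $\chi$ in total variation at every state-action pair. Under any policy, their trajectories can be coupled to agree through time $t$ with probability at least $1-t\chi$. Hence each $J^i(\pi)$ changes by at most $\chi/(1-\gamma_M)$, and
$$\text{each }R_i(\pi)\text{ changes by at most }2\chi/(1-\gamma_M).\tag{8}$$

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The coefficients in (1) are at least $1/2$, so $N_i\ge1$ by induction. Each candidate for $N_{i+1}$ is at most the corresponding candidate for $N_i$. Hence $N_i\ge N_{i+1}$.

Inequality (2) follows from (1) when $j>i$, and from $N_i\ge1$ when $j=i$. For $j<i$ we use downward induction on $j$. Let $l>j$ attain the maximum defining $N_j$. By (2) for the pair $(i,l)$,
$$(1+H_j/H_l)N_j=1+N_l\le(1+H_i/H_l)N_i .$$
Thus $N_j\le\frac{H_l+H_i}{H_l+H_j}N_i\le\frac{H_i}{H_j}N_i$. This proves $H_jN_j\le H_iN_i$, and adding $1\le N_i$ gives (2). ∎

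*Proof of Lemma 2.* (a) Taking $j=M$ in (1) gives the lower bound. Induction gives $N_i\le M-i+1$, and taking $j=i+1$ throughout gives the limit.

(b) The case $M=2$ is immediate. For $i<j$, put $x=H_i/H_j$ and $y=H_j/H_M$. Then
$$\frac1{1+x}\Big(1+\frac2{1+y}\Big)-\frac2{1+xy}=\frac{(1-y)(1-2x-xy)}{(1+x)(1+y)(1+xy)} .$$
If $\kappa\le3$, then $x\ge xy\ge1/3$ and the right side is nonpositive. Downward induction gives $N_i=2/(1+H_i/H_M)$. If $\kappa>3$, the right side is positive for $xy=1/\kappa$ and $y$ slightly below $1$.

(c) Unrolling (1) shows that $N$ is the maximum of $w_{m-1}+\sum_{l<m}w_l$ over chains $1=i_1<\dots<i_m=M$, where
$$w_l=\prod_{j\le l}\big(1+H_{i_j}/H_{i_{j+1}}\big)^{-1}.$$
Fix $L>1$. At most $\ln\kappa/\ln L$ steps of a chain have horizon ratio at least $L$, and each contributes at most $1$. Every other step multiplies $w_l$ by at most $L/(L+1)$, so those steps contribute at most $L$ in total. Thus $N\le1+L+\ln\kappa/\ln L$. Taking $L=\ln\kappa/(\ln\ln\kappa)^2$ gives the upper bound.

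For the lower bound, take geometrically spaced horizons with $n=\lfloor\ln\kappa/\ln\ln\kappa\rfloor$ steps. Each ratio is at least $\ln\kappa$, so $N\ge n(1+1/\ln\kappa)^{-n}=(1-o(1))n$. ∎

### B. Proof of Theorem 3

**1) Building Blocks:** All rewards equal $1$, except that objective $i$ receives $0$ in an absorbing state called *trap $i$*. There is also an absorbing *safe* state. In our instances each single trap can be avoided surely. Therefore $J^{i,*}=1$ and $R_i=\mathbb E\gamma_i^{\tau_i}$, where $\tau_i\le\infty$ is the entry time of trap $i$.

A *fork* has parameters $q\le1/2$ and an integer $d\ge0$. From its entry state, regardless of actions, the process:

- takes a *fast* route of one step with probability $q$;
- takes a *slow* route of $d+1$ steps with probability $1/2$;
- moves to the safe state otherwise.

**2) Parameters:** Follow maximizers in (1) to get a chain $1=i_1<\dots<i_m=M$. Write $h_l=H_{i_l}$ and $n_l=N_{i_l}$. In this proof, $K=\ln(1/\epsilon)/N$. Set $X_0=Y_0=0$ and
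$$X_l=K(N+1-n_l),\qquad Y_l=Kh_ln_l\qquad(1\le l\le m).$$
Both sequences are nondecreasing by Lemma 1. We have
$$X_{l-1}-Y_{l-1}/h_l=K(N-n_l).$$
For $l=1$ both sides vanish, and for $l\ge2$ this follows from $(1+h_{l-1}/h_l)n_{l-1}=1+n_l$. Consequently,
$$X_{l-1}+\frac{Y_l-Y_{l-1}}{h_l}=KN,\qquad X_m=KN,\qquad X_l-X_{l-1}+\frac{Y_{l-1}}{h_l}=K.\tag{9}$$
Let $d_l=\lceil Y_l-Y_{l-1}\rceil$. Choose a rational $q_l$ between $\frac14e^{-(X_l-X_{l-1})}$ and $\frac12e^{-(X_l-X_{l-1})}$.

**3) Part (a):** The process starts in stage 1. For $l<m$, stage $l$ is a fork with parameters $(q_l,d_l)$ whose two routes end at one decision state. There, *stop* leads to trap $i_l$ and *pass* leads to stage $l+1$. Stage $m$ is a single state that leads to trap $i_m$ with probability $q_m$ and to the safe state otherwise. There are $O(\log(1/\epsilon))$ states.

Consider the policy that passes after a fast route and stops after a slow one. By (9),
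$$R_{i_l}\le q_1\cdots q_{l-1}\cdot\tfrac12e^{-d_l/h_l}\le\epsilon/2\quad(l<m),\qquad R_{i_m}\le q_1\cdots q_m\le\epsilon/2.\tag{10}$$
The remaining objectives have zero regret.

Now take a stationary policy. In stage $l<m$, let $u_l$ be the probability of stopping given the fast route, and $v_l$ the probability of passing given the slow route. Since $u_l+v_l=1$,
$$\max\{u_l,v_l\}\ge\delta_0\qquad(l<m)\tag{11}$$
holds with $\delta_0=1/2$.

Put $u_m=1$, and let $l$ be the first index with $u_l\ge\delta_0$. Consider the event that the process takes the slow route and passes in every earlier stage, and then enters trap $i_l$ without taking another slow route. Its probability is at least $(\delta_0/2)^{l-1}q_l\delta_0$. On this event the trap is entered by time $Y_{l-1}+4l$. The last identity in (9) gives
$$R_{i_l}\ge(\delta_0\gamma_1^4/4)^M\,e^{-K}=(\delta_0\gamma_1^4/4)^M\,\epsilon^{1/N}.\tag{12}$$

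**4) Part (b):** We use the following result [9, Proposition 2.1.2]. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

Given such a formula, replace each decision state by its own copy of the following structure.

- The fast route ends at a uniformly random variable state. There the policy chooses one of the variable's two literal states.
- The slow route ends at a uniformly random clause state. There the policy chooses the state of one of the clause's literals.
- At a literal state, the policy chooses *stop* or *pass*.

For fixed $\epsilon$, this is a polynomial-time construction.

Suppose the formula has a satisfying assignment. Send each variable to its false literal and each clause to a true literal. Stop at true literals and pass at false ones. This deterministic stationary policy satisfies (10).

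Suppose instead that every assignment violates a $\delta$ fraction of the clauses. Fix a stationary policy and a stage $l<m$. Let $\mathcal L$ be the set of literals at which the policy stops with probability above $1/2$. At most a $2u_l$ fraction of the variables have both literals in $\mathcal L$, and these variables occur in at most a $6u_l$ fraction of the clauses. At most a $2v_l$ fraction of the clauses have no literal in $\mathcal L$.

Set a variable to true exactly when its positive literal is in $\mathcal L$. This satisfies all the other clauses, so $6u_l+2v_l\ge\delta$. Thus (11) holds with $\delta_0=\delta/8$. The derivation of (12) applies unchanged, since a stage takes at most three steps apart from its delay.

**5) Positive Transitions:** Mix the kernel with the uniform distribution on states, using a rational weight $0<\chi\le\epsilon(1-\gamma_M)/4$. By (8), every regret changes by at most $\epsilon/2$. The policies in (10) now have WC regret at most $\epsilon$. Since $N>1$, for small $\epsilon$ the lower bounds hold with $c=\frac12p_{\min}(\delta\gamma_1^4/32)^M$, and $c\,\epsilon^{1/N}>\epsilon$. ∎

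### C. Proofs of Theorem 4 and Corollary 5

Here $K=\ln(1/\eta)/N$, as in the algorithm. Fix an objective $i$ and put $T=KH_iN_i$. By Lemma 1, $T\le B$.

**1) Two Estimates for $G$:** The function $G$ is increasing, concave and piecewise linear, with $G(0)=0$. By (2),
$$G(T)\ge K(N+1-N_i).$$
Define $A(u)=\int_0^u\min\{G',1/H_i\}$. By concavity there is $v\in[0,T]$ such that $G'\ge1/H_i$ on $(0,v)$ and $G'\le1/H_i$ on $(v,T)$. Put $g=G(v)-v/H_i$. By (6), $g\le K(N-N_i)$. Therefore
$$A(T)=G(T)-g\ge K,\qquad\int_0^T\max\{G',1/H_i\}=g+T/H_i\le KN.\tag{13}$$
Subtracting gives $\int_0^T|G'-1/H_i|\le K(N-1)$. Hence, for $u,t\ge0$ with $u+t\le T$,
$$G(u)+t/H_i-A(u+t)\le\int_0^{u+t}|G'-1/H_i|\le K(N-1).\tag{14}$$

**2) A Lyapunov Function:** Define
$$f(u)=\frac{e^{-K}}{H_1}\Big(H_i+\int_0^ue^{A(v)}dv\Big),\qquad \psi_t(x)=f\big(t+\Lambda^{-1}(x)\big).$$
Since $A'\le1/H_i$, we have $e^{A(u)}\le1+H_i^{-1}\int_0^ue^A$. This says that $f'\le f/H_i$. Together with (13), it gives
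$$\gamma_i\psi_{t+1}\le\psi_t,\qquad f(T)\ge H_if'(T)\ge1.\tag{15}$$
Since $\eta=e^{-KN}$, at $x=\Lambda(u)$ we have
$$\psi_t'(x)=\exp\big(K(N-1)+A(u+t)-G(u)\big).$$
This is nonincreasing in $u$, because $A'(u+t)\le G'(u+t)\le G'(u)$ almost everywhere. So $\psi_t$ is concave on $[0,\infty)$. By (14),
$$\psi_t'(x)\ge\gamma_i^{-t}\qquad\text{whenever }t+\Lambda^{-1}(x)\le T.\tag{16}$$

Let $U(s)=\min\{1,\psi_{t(s)}(F(s,t(s)))\}$. The function $\min\{1,f\}$ is nondecreasing and $(1/H_i)$-Lipschitz. The choice of $t(s)$ in (7) therefore gives
$$U(s)\le\psi_t(F(s,t))+\xi/H_i\qquad\text{for all }s\text{ and }0\le t\le B.\tag{17}$$
The same $t(s)$ works for every objective, because (7) does not depend on $i$.

**3) The Bellman Inequality:** Suppose $U(s)<1$. Write $t=t(s)$, $x=F(s,t)$ and $a=\sigma(s)$, and let $s'\sim P(\cdot|s,a)$. By (15), $t+\Lambda^{-1}(x)<T$, so $t<B$. By (4),
$$\mathbb EF(s',t+1)\le x-\gamma_i^tc_i(s,a).$$
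Applying (17), (15), concavity and (16), in that order,
$$\begin{aligned}\gamma_i\mathbb EU(s')-\gamma_i\xi/H_i&\le\mathbb E\,\psi_t\big(F(s',t+1)\big)\\&\le\psi_t(x)-\psi_t'(x)\gamma_i^tc_i(s,a)\le U(s)-c_i(s,a).\end{aligned}$$

Let $d=\max_s(C_i^\sigma(s)-U(s))$. If $d>0$, then $U<1$ at a maximizing state, by (3). The last display and the Bellman equation for $C_i^\sigma$ then give $d\le\gamma_id+\gamma_i\xi/H_i$. So in all cases $d\le\gamma_i\xi/(H_i(1-\gamma_i))$.

Using (17) at $t=0$, the value of $\xi$, and the tangent to $\psi_0$ at zero,
$$C_i^\sigma(s)\le\psi_0(F(s,0))+\epsilon\le\kappa e^{-K}+e^{K(N-1)}F(s,0)+\epsilon .$$
Averaging over $\nu$ and using (5) gives $p_iR_i(\sigma)\le(\kappa+1)e^{-K}+\epsilon\le(\kappa+2)\eta^{1/N}$.

**4) Running Time:** The costs $c_i$ come from $M$ linear programs, and (4) has $B$ stages of rational arithmetic. We have $F\le M$, $\Lambda(u)\ge\eta(e^{u/H_M}-1)$ and $\Lambda'\ge\eta/H_1$. So bisection on $[0,H_M\ln(1+M/\eta)]$ evaluates (7) to the required tolerance in polynomial time. ∎

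*Proof of Corollary 5.* Let $\chi=\epsilon(1-\gamma_M)/2$. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, $\tilde O(|\mathcal S|/\chi^2)$ samples per state-action pair estimate every row of $P$ within $\chi$ in total variation, with high probability. By (8), all regrets then change by at most $\epsilon$. Run FROST on the empirical model with parameter $2\epsilon$, and apply (8) again to its output. ∎

### D. Proof of Theorem 6(a)

Write $\omega=\sqrt\kappa$ and $\rho=(\omega-1)/(\omega+1)$, so that $\alpha=1/(1+\rho)$. Fix an integer $b>2\omega/\zeta$ with $b\ge2$. Put $n=kb^2$ and $K=\alpha\ln(1/\epsilon)$.

**1) The Instance:** Use the building blocks of Appendix B. Place $n$ forks in series, each with
$$q=\tfrac12e^{-K/n},\qquad d=\big\lceil K\sqrt{H_1H_2}/n\big\rceil .$$
Both routes of a fork lead to the entry of the next, and the last fork leads to a decision state. There *stop* leads to trap 1. The action *pass* leads to trap 2 with probability $e^{-K(1-1/\omega)}$, and to the safe state otherwise.

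Encode the routes as a word in $\{0,1\}^n$, with $1$ for slow, and let $\lambda$ be its fraction of ones. The word has probability $2^{-n}e^{-K(1-\lambda)}$. Its duration exceeds $\lambda K\sqrt{H_1H_2}$ by between $0$ and $2n$ steps. Up to a factor in $[\gamma_1^{2n+1},1]$, its contribution is
$$2^{-n}e^{-K(1+\lambda(\omega-1))}\ \text{ to }R_1\text{ under stop},\qquad 2^{-n}e^{-K(1+(1-\lambda)(1-1/\omega))}\ \text{ to }R_2\text{ under pass}.\tag{18}$$
At $\lambda=1/(\omega+1)$, both expressions equal $2^{-n}\epsilon$. So the policy that stops exactly when $\lambda\ge1/(\omega+1)$ has both regrets at most $\epsilon$.

**2) Two Words That a Controller Confuses:** Fix a $k$-state controller and start from its most likely initial memory. For each fork, memory value and route, select the most likely memory value at the end of the fork. This defines a layered deterministic automaton with at most $k$ nodes per layer. Given any word, the controller follows the automaton with probability at least $k^{-n-1}$.

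We now use the potential argument of [12]. Label each reachable node in layer $j$ by the interval $[x,y]$ from the least to the greatest number of ones in a prefix reaching it. These intervals cover $\{0,\dots,j\}$. Each of $[x,y]$ and $[x+1,y+1]$ lies inside some label of layer $j+1$.

For $j\ge kb$ and integers $0\le z<kb$, let $\ell_j(z)$ be the largest value of $y-z$ over labels $[x,y]$ in layer $j$ that contain $z$. Then $\ell_{j+1}(z)\ge\ell_j(z)\ge0$. The increase is at least one unless $z$ is one of the at most $k$ left endpoints in layer $j$. Hence
$$\sum_z\ell_n(z)\ge(n-kb)(kb-k).$$
Some final label therefore has length at least $n(1-1/b)^2\ge n(1-2/b)$. Its node is reached both by a word with $\lambda\le2/b$ and by a word with $\lambda\ge1-2/b$.

With that memory value, the controller takes one of the two actions with probability at least $1/2$. Apply (18) to the first word if that action is *stop*, and to the second if it is *pass*. In both cases
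$$\mathsf{WC}_{\mathbf p}\ge\tfrac12\,p_{\min}\,k^{-n-1}2^{-n}\gamma_1^{2n+1}\,\epsilon^{\alpha(1+2\omega/b)} .$$
The prefactor does not depend on $\epsilon$, and $2\alpha\omega/b<\zeta$. This proves the claim. ∎

### E. Proof of Theorem 6(b)

Keep $\rho$ as above and write $\beta_i=1/H_i$. Choose $n$ so that $(\kappa\sqrt{2n}+\kappa+1)/n\le\zeta/2$. Put $\eta=2\epsilon<1$, $K=\alpha\ln(1/\eta)$ and $D=K/n$. Compute $F$ and $a^*$ from (4) with $B=n\lceil DH_2\rceil$. Then (5) holds, and $F(s,t)$ is nonincreasing in $t$ by backward induction.

**1) The Memory:** The memory values are the nodes of a complete $n$-ary tree of depth $n$, so their number depends only on $\kappa$ and $\zeta$. Each node $z$ carries numbers $x_z,t_z,g_1(z),g_2(z)$ and a vector $\mathbf y_z\in\mathbb R^2$, all zero at the root.

For an internal node, let $\mathbf w=(\mathbf y_z)_+$ be the coordinatewise positive part, and set
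$$\theta_z=\frac{w_1\beta_1+w_2\beta_2}{w_1+w_2}\in[\beta_2,\beta_1],$$
with $\theta_z=\beta_1$ if $\mathbf w=0$. The children $z'$ are indexed by $\lambda\in\{1/n,\dots,1\}$ and have
$$\begin{aligned}
x_{z'}&=x_z+(1-\lambda+1/n)D, & t_{z'}&=t_z+\lceil\lambda D/\theta_z\rceil,\\
g_i(z')&=g_i(z)+D\min\{1,\beta_i/\theta_z\}, & \mathbf y_{z'}&=\mathbf y_z+\mathbf v-\rho\mathbf 1,
\end{aligned}$$
where $\mathbf v=\big(\lambda(\beta_1/\theta_z-1),\ (1-\lambda)(1-\beta_2/\theta_z)\big)$.

This choice of $\theta_z$ is an approachability strategy [13]. For $\mathbf w\ne0$ and every $\lambda$,
$$\langle\mathbf w,\mathbf v\rangle=\frac{w_1w_2(\beta_1-\beta_2)}{w_1\beta_1+w_2\beta_2}\le\rho(w_1+w_2).$$
The inequality holds because $(w_1\beta_1+w_2\beta_2)(w_1+w_2)\ge w_1w_2(\sqrt{\beta_1}+\sqrt{\beta_2})^2$. It follows that
$$\|(\mathbf y_{z'})_+\|^2\le\|\mathbf w+\mathbf v-\rho\mathbf 1\|^2\le\|\mathbf w\|^2+2\kappa^2 .$$
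Thus every coordinate of every $\mathbf y_z$ is at most $\kappa\sqrt{2n}$. Along an edge, $x_z+\beta_it_z-g_i(z)$ grows by at most $D(v_i+1/n)+\beta_1$. Summing from the root gives
$$x_z+\beta_it_z-g_i(z)\le\rho K+D(\kappa\sqrt{2n}+1)+n\beta_1.\tag{19}$$

**2) The Controller:** Set $\Phi_z\equiv1$ at leaves. At internal nodes, set
$$\Phi_z(s)=\min_{t\in\{0,\dots,\lceil D/\theta_z\rceil\}}e^{\theta_zt}\Big(1+\frac{F(s,t_z+t)}{\eta e^{x_z}}\Big)\ge1,$$
and let $t$ denote the least minimizer. The memory starts at the root. In state $s$ with memory $z$, the controller applies these rules.

- If $z$ is internal and $\Phi_z(s)<e^D$, it plays $a=a^*(s,t_z+t)$.
- If $z$ is internal and $\Phi_z(s)\ge e^D$, it moves to the child $z'$ of least index with $t_{z'}\ge t_z+t$, and applies the rules again without taking a step.
- If $z$ is a leaf, it plays an action with $c_2(s,a)=0$.

In the first case $t<D/\theta_z$, so $t+1$ is admissible in the minimum and $t_z+t<B$. By (4),
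$$\mathbb E\Phi_z(s')\le e^{\theta_z}\Phi_z(s),\qquad c_i(s,a)\le e^{\beta_i(t_z+t)}F(s,t_z+t)\le\eta\,e^{x_z+\beta_it_z+\kappa D}.\tag{20}$$
In the second case, minimality of $\lambda$ gives $\theta_zt\ge(\lambda-1/n)D$. Since $F$ is nonincreasing in time,
$$\Phi_{z'}(s)\le1+\frac{F(s,t_z+t)}{\eta e^{x_{z'}}}\le1+e^{-D}\Phi_z(s)\le2e^{-D}\Phi_z(s).\tag{21}$$

**3) Discounted Entry Weights:** Let $\tau_z$ be the time at which the memory enters $z$, and put
$$W_i(z)=\mathbb E\big[\gamma_i^{\tau_z}\Phi_z(s_{\tau_z});\ \tau_z<\infty\big].$$
By (5), $W_i\le2$ at the root.

Condition on the history up to entry into an internal node $z$. Let $\tau$ be the number of steps spent there, and let $\phi_j$ be the value of $\Phi_z$ after $j$ steps. Before time $\tau$ we have $\phi_j<e^D$. So (20) and $\phi_0\ge1$ give
$$\mathbb E[\phi_j;\ \tau\ge j]\le e^{\beta_1}\phi_0\min\{e^{\theta_zj},e^D\}.$$
Multiply by $e^{-\beta_ij}$ and sum over $j$, splitting the sum at $D/\theta_z$. This yields
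$$\mathbb E[\gamma_i^\tau\phi_\tau;\ \tau<\infty]\le C(1+D)\,\phi_0\,e^{D-D\min\{1,\beta_i/\theta_z\}},$$
where $C\ge1$ depends only on the discount factors. With (21), induction down the tree gives
$$W_i(z)\le2\big(2C(1+D)\big)^ne^{-g_i(z)}.\tag{22}$$

**4) The Total Cost:** By (20) and $\Phi_z\ge1$, the expected discounted cost to objective $i$ incurred at an internal node $z$ is at most
$$W_i(z)\,\eta\,e^{x_z+\beta_it_z+\kappa D}/(1-\gamma_i).$$
At a leaf, objective 2 incurs no cost. Objective 1 incurs at most $W_1(z)$ by (3), and there $g_1(z)=nD=K$.

Sum over the nodes, using (19), (22) and $\eta e^{\rho K}=e^{-K}$. By the choice of $n$,
$$\mathsf{WC}_{\mathbf p}\le C'(1+K)^n\,e^{-K(1-\zeta/2)},$$
where $C'$ depends only on $n$ and the discount factors. Since $e^{-K}=(2\epsilon)^\alpha$, this is at most $\epsilon^{\alpha-\zeta}$ for all sufficiently small $\epsilon$, uniformly over MOMDPs. ∎
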